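# Selfish Collaboration in Peer-to-Peer Systems: Pricing the Search for One Good Object

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the billboard model of reputation systems of Awerbuch, Patt-Shamir, Peleg and Tuttle, in the case where exactly one of $m$ objects is good. They assume that $\alpha n$ of the $n$ players obey a protocol, and they ask what happens when reputation affects prices. We drop obedience: $\alpha n$ players are selfish, and the rest are Byzantine. Probes are private, while purchases are public and simultaneous within a round.

Without prices, a single Byzantine player can make *every* Nash equilibrium take $\Omega(\sqrt m)$ rounds, however many players take part. Charging more for objects with more past sales does not remove these slow equilibria. Our main result is an anonymous, budget-balanced rule that does, by making later buyers pay royalties to earlier ones. For $m=n$ and a known constant $\alpha<1$, *every* equilibrium under this rule has expected average search time $O(\log n/\log\log n)$ against any adaptive adversary. No anonymous price rule can guarantee asymptotically less. For all $\alpha$, our bound for selfish players is at least as good, up to a constant factor, as the bound of Awerbuch et al. for obedient ones.

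## 1 Introduction

A buyer on eBay profits from the experience of earlier buyers and owes nothing to later ones. Awerbuch, Patt-Shamir, Peleg and Tuttle [4] showed that buyers can pool their experience efficiently even when many of them lie, provided the honest ones do as they are told. But a buyer who is free to choose will try whatever looks most promising, and a liar can influence what that is. One of the open problems of [4] is to determine the effect of prices that respond to reputation. In this paper we show that such prices can take the place of obedience.

### 1.1 Our model

There are $n$ players and $m$ objects, one of which is good. In each round a player probes an object at unit cost, and it buys the object if it is good. Purchases appear on a public billboard, where they play the role of the votes of [4]. An adversary who knows the good object controls $(1-\alpha)n$ players.

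If the other $\alpha n$ players obey the algorithm DISTILL of [4], their expected time is

$$O\left(\frac{m}{\alpha n}+\frac1\alpha\cdot\frac{\log n}{\log\left(\frac1{1-\alpha}+\log n\right)}\right).\tag{1}$$

We assume instead that each of them minimizes its own expected cost. The system cannot probe objects or give orders. It can only set payments as a function of the sales figures.

### 1.2 Our results

For simplicity, take $m=n$ and a constant $\alpha<1$ in this overview.

Section 3 gives two lower bounds. The first shows that, without prices, an adversary can make all players probe the same object in each round by posting one weak tip per round. The search then takes $\Omega(\sqrt n)$ rounds in every equilibrium. These equilibria survive the pricing described in [4], in which objects of low reputation are cheaper. The second bound shows that every anonymous price rule has, against some adversary, an equilibrium that takes $\Omega(\log n/\log\log n)$ rounds.

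Section 4 contains our main result, a rule ROYALTY under which all equilibria meet the second bound. The rule needs no outside money and never charges a buyer more than half of what it spent on probes. Its guarantee is optimal up to a constant factor whenever $m\ge n$ and $\alpha\ge1/\sqrt{\log n}$, and up to $O(\log\log n)$ for smaller $\alpha$.

The proof gives more than a statement about equilibria. A single player can secure low expected cost *whatever the others do*, as long as $\alpha n$ players eventually buy the good object.

Here is the idea. Suppose that every buyer pays one unit for each earlier round in which its object was sold, and that the buyers of that round share the money. Suppose also that round $t$ has $V_t$ sales, of which $v_t\ge1$ are of the good object. A player who probes a random purchase of round $t-1$ succeeds with probability $v_{t-1}/V_{t-1}$. If most players are still searching, it then collects about $n/v_t$.

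Now consider $T$ such rounds. The ratios $v_{t-1}/v_t$ telescope, and $\sum V_t\le n$. So, by the inequality of the means, the player's expected income per round is at least about $Tn^{-1/T}$ on average. This exceeds its expenses once $T$ is a large multiple of $\log n/\log\log n$. A slow market therefore pays for the search of anyone who follows recent sales. Section 4 makes this precise and handles rounds without sales.

Section 5 shows that the $\Omega(\sqrt n)$ bound is tight up to $O(\sqrt{\log n})$ for adversaries that see only the billboard. It also extends the main result to many good objects, under the extra assumption that quality is known when payments are settled.

### 1.3 Related work

The closest work is [4]. We borrow its observation that each liar has only one vote, and its use of the inequality of the means. Mixing random probes with the advice of a random player goes back to [3]. Augustine et al. [1] study a related search problem, again with obedient honest players. Games with both selfish and Byzantine players were studied by Moscibroda, Schmid and Wattenhofer [15].

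Herding is a classical subject [5], and our adversary commits to a signal as in Bayesian persuasion [9]. Exploration can be induced by payments [2, 8] or by withholding information [12]. Bhattacharjee and Goel [6] share revenue with users who recommend an item, in order to make rankings robust. Kleinberg and Oren [10] and Korman and Rodeh [11] study how rewards for simultaneous discoveries affect the dispersal of searchers. Prices set by the sellers themselves are treated in [13, 14]. We are not aware of earlier bounds on equilibrium search time in the presence of Byzantine buyers.

Two further tools are borrowed. Sampling from a growing prefix of the objects is due to Fraigniaud, Korman and Rodeh [7]. Bounding all equilibria through one fixed deviation is the standard method for the price of anarchy [16].

## 2 Model

The objects are numbered $1,\dots,m$, and $g$ denotes the number of the good one. A probe reveals whether the probed object is good. There are $h=\alpha n\ge1$ *rational* players, who form a set $H$, and $b=n-h\ge1$ *dishonest* players. We write $\log$ for $\log_2$.

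### 2.1 System environment

A round has three steps.

1. Players may post messages, from a finite set that includes the names of the objects.
2. Each active rational player reads the billboard and privately probes an object that it has not probed before.
3. Each rational player who probed $g$ buys it and halts. At the same time, dishonest players may buy any objects. The purchases then appear on the billboard with the names of the buyers.

Every player buys at most once. We write $T_j$ for the round in which player $j$ buys. The game ends after round $m$, by which time all rational players have bought $g$. If a strategy described below selects no object, or one it has already probed, it probes the first unprobed object instead.

### 2.2 Price models

The *sales table* records the number $v_t(i)$ of copies of object $i$ sold in round $t$. A *price rule* determines a buyer's net payment, possibly negative, from its object, its round of purchase and the final sales table. All price rules in this paper are thus anonymous. The *cost* of a rational player $j$ is $T_j$ plus its net payment.

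A *reputation premium* is a rule that charges $\phi(k)$ for an object of which $k$ copies were sold in earlier rounds, where $\phi$ is nondecreasing. Its *spread* is $\phi(n)-\phi(0)$. A market without prices is the case $\phi=0$.

### 2.3 Player models

An *environment* consists of independent distributions of $g$ and $H$, together with a randomized strategy for an adversary who knows both and controls the dishonest players. The adversary is *adaptive*: it sees the billboard and all probes of earlier rounds. We call it *public* if it sees only the billboard.

Rational players know the environment, but not the outcomes of its random choices. An *equilibrium* assigns to each player $j$ a randomized strategy that minimizes its expected cost, given $j\in H$ and the strategies of the others. The game is finite, so equilibria exist. The *search time* is

$$\bar T=\mathbf E\Big[\frac1h\sum_{j\in H}T_j\Big].$$

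## 3 Lower Bounds

Both lower bounds use a public adversary and a uniformly distributed $g$. The first rests on the fact that an explorer receives only a small part of the benefit of its discovery.

**Theorem 1** *Let $m\ge4$, and consider a reputation premium of spread $P$.*

*(a) For every integer $K\ge1$ with $K(K+P+1)<m$, there is an environment in which every equilibrium has search time $(K+1)/2$. In particular, without prices the search time of every equilibrium can be made $\lfloor\sqrt m\rfloor/2$.*

*(b) For every $P$, there is an environment in which some equilibrium has search time $\lfloor\sqrt m\rfloor/2$.*

*In these environments only one dishonest player acts, and it buys nothing.*

**Proof:** Choose distinct objects $o_1,\dots,o_K$ and an index $I\in\{1,\dots,K\}$ uniformly, and let $g=o_I$. The adversary posts the tip $o_t$ in round $t\le K$, and posts $g$ in round $K+1$. We show that in equilibrium all rational players follow the tips with probability 1. They then all buy in round $I$, which gives (a).

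Suppose not. Let $t\le K$ be the first round in which, with positive probability, some player $j$ probes an object $o\ne o_t$. Call this event $E$. It implies $I\ge t$. Given $I\ge t$, both $E$ and $o$ are determined by $o_1,\dots,o_t$, the set $H$ and the coins of the rational players. Hence

$$\mathbf P[g=o_t\mid E]\ge\frac1K,\qquad \mathbf P[g=o\mid E]\le\frac1{m-K}.$$

Let $j$ deviate on $E$ by probing $o_t$. If this fails, $j$ continues its original strategy as though a probe of $o$ had failed. If it is still active in round $K+1$, it probes the announced $g$. There are three cases.

- If $g=o_t$, then $j$ saves at least one round and pays the lowest price.
- If $g=o$, its cost rises by at most $K+P$.
- Otherwise, the billboard is unchanged until $j$ buys, and $j$ buys no later than before. Its cost does not rise.

The expected saving given $E$ is at least $1/K-(K+P)/(m-K)>0$, a contradiction. For $P=0$ we may take $K=\lfloor\sqrt m\rfloor-1$.

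For (b), use this last $K$ and take an equilibrium of the game without prices. Under the premium every rational player pays $\phi(0)$. A deviation can lower neither its expected time nor its price, so the strategies remain an equilibrium. □

The second bound applies to all price rules. Its first two terms correspond to the lower bounds of [4], and the third is new.

**Theorem 2** *Let $m\ge n$. For every price rule there are an environment and an equilibrium with search time*

$$\Omega\left(\frac m{\alpha n}+\frac1\alpha+\frac{\log n}{\Delta}\right),\qquad\text{where }\ \Delta=\log\Big(2+\frac{\alpha}{1-\alpha}\log n\Big).$$

**Proof:** It suffices to obtain each term separately. If the adversary does nothing, the probes made up to the first success are those of a run in which all probes fail. That run is independent of $g$. So $g$ is found within $t$ rounds with probability at most $ht/m$, and $\bar T\ge m/(2h)$.

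For the other terms, fix integers $m=s_0\ge s_1\ge\dots\ge s_R\ge1$ with $R\le m$, and put $\rho=\sum_{t=1}^R s_t/s_{t-1}$. Call a strategy *blind* if it posts nothing and reads only the sales table. Let $\sigma$ be a distribution over deterministic blind strategies.

We define a *virtual market* of $R$ rounds. Each object $i$ has a crowd of $h$ independent copies of $\sigma$, for whom $i$ is the good object. Let $S_0$ be the set of all objects, and let $S_t$ be a uniformly random subset of $S_{t-1}$ of size $s_t$. All crowds read one table, which in round $t$ displays only the purchases of the crowds of $S_t$. Finally, $g$ is chosen uniformly from $S_R$.

In the real environment, $H$ is a uniformly random set of size $h$ and serves as the crowd of $g$. The adversary draws the sets $S_t$ conditioned on $g$ and simulates the other crowds. It carries out their displayed purchases through randomly chosen dishonest players who have not yet bought. It stops after round $R$, or when it runs out of players.

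We first choose $\sigma$ so as to obtain an equilibrium. Let $C(\theta,\sigma)$ be the expected cost of a rational player who uses the deterministic blind strategy $\theta$ while all other copies, real and simulated, use $\sigma$. There are finitely many $\theta$, and $C$ is continuous in $\sigma$. By Kakutani's fixed point theorem, some $\sigma$ is supported on the minimizers of $C(\cdot,\sigma)$. Fix this $\sigma$ and its environment.

A strategy that is not blind does no better. Nobody reads its messages. The names attached to the other players' purchases are uniformly random unused names, which it could have generated by itself. Hence it is an equilibrium for all rational players to use $\sigma$.

Next we show that the number $Y$ of purchases displayed in the virtual market satisfies

$$\mathbf E[Y]\le4h\rho.\tag2$$

Let $\pi_t(i)$ be the probability that a fresh copy of $\sigma$ probes $i$ in round $t$, if it is shown the table of the preceding rounds and all its probes fail. Put $Z=\sum_{t=1}^R\sum_{i\in S_t}\pi_t(i)$. The distribution $\pi_t$ is determined before $S_t$ is drawn, so $\mathbf E[Z]\le\rho$.

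Condition on $S_1,\dots,S_t$ and on which copies made the displayed purchases of each round before $t$. This imposes a separate condition on the strategy of each copy. For an active member of the crowd of $i\in S_t$, the condition is just that it has not yet probed $i$. It therefore buys in round $t$ with probability

$$\frac{\pi_t(i)}{1-\sum_{u<t}\pi_u(i)}.$$

The expected number of purchases made while this denominator is at least $1/2$ is at most $2h\,\mathbf E[Z]$. An object of $S_t$ whose denominator is below $1/2$ has contributed more than $1/2$ to $Z$. There are at most $2Z$ such objects, each with at most $h$ purchases. This proves (2).

Since $g$ is uniform in $S_R$, the expected fraction of its crowd that buys within $R$ rounds is at most $4\rho/s_R$. The real and virtual markets coincide unless the adversary runs out of players. Thus

$$\bar T\ge R\left(1-\frac{4\rho}{s_R}-\mathbf P[\text{the adversary runs out}]\right).$$

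We make two choices of parameters. In both we may assume $R\ge1$, since $\bar T\ge1$ always holds.

First take $s_1=\dots=s_R=\lfloor1/\alpha\rfloor$ and $R=\lfloor s_1/8\rfloor$. Then $\rho\le R$, and the adversary never runs out because $(s_1-1)h\le b$. Hence $\bar T\ge R/2$.

Second, take $R=\lfloor\log n/(10\Delta)\rfloor$, $c=2+\lfloor16hR/b\rfloor$ and $s_t=\lfloor m/c^t\rfloor$. Then $\rho\le R/c\le\min\{R/2,\ b/(16h)\}$. By (2) and Markov's inequality, the adversary runs out with probability at most $1/4$. Also $\log c\le2\Delta$, and $R\ge1$ implies $n\ge2^{10}$, so $s_R\ge\lfloor n^{4/5}\rfloor\ge8R$. Again $\bar T\ge R/2$. □

## 4 A Price Rule With Only Fast Equilibria

Figure 1 presents the rule ROYALTY. It has two features that a reputation premium lacks. Simultaneous buyers share their reward, so joining a herd earns little. And the reward grows for as long as the object remains unsold. Payments sum to zero for each object, and the rule does not need to know which object is good. Since waits telescope, a buyer in round $t$ pays at most $t/2$.

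The figure also presents a strategy, SCOUT. Nobody is asked to follow it. We use it only as an option that is open to every player.

> **Rule ROYALTY($N$)**, applied to each object separately:
>
> 1. The buyers of the object in one round, if there are any, form a *batch*. The *wait* of a batch is its round minus the round of the preceding batch (minus 0 for the first batch).
> 2. Each of the first $N$ copies sold pays every earlier batch half of that batch's wait.
> 3. The members of a batch share equally what its copies pay and what it receives.
>
> **Strategy SCOUT:** If $h<8$, probe the objects in order. Otherwise let $\eta=\frac1b\left(1+\frac{\log n}\Delta\right)$, and maintain the weights
> $$x_1(i)=0,\qquad x_{t+1}(i)=\frac{x_t(i)+\eta v_t(i)}{1+\eta\sum_{i'}v_t(i')},$$
> whose sum is at most 1. In round $t$ do one of the following, each with probability $1/3$:
>
> 1. Probe a uniformly random object among the first $M_t=\min\{m,\lceil ht/72\rceil\}$.
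> 2. Probe the object bought by a uniformly random player, if there is one.
> 3. Probe object $i$ with probability $x_t(i)$.

**Figure 1.** *The price rule, and the strategy used in its analysis.*

**Notation 3** *With $\Delta$ as in Theorem 2, let*

$$\Gamma=\log\min\Big\{\frac2\alpha,\ 2\log n\Big\},\qquad B=\frac{\mathbf E[g]}{\alpha n}+\frac\Gamma\alpha+\frac{\log n}\Delta.$$

**Theorem 4** *Consider* ROYALTY($N$) *with $h/2\le N\le\infty$, any environment with one good object and an adaptive adversary, and any equilibrium. Every rational player has expected cost $O(B)$. If $N=\lceil h/2\rceil$, the search time is also $O(B)$.*

With $N=\infty$ the rule has no parameters at all. The quota is needed only for the time bound, where it limits the money that dishonest buyers can offer the others for being slow.

The first term of $B$ is at most $m/(\alpha n)$, and it adapts to the prior. The rule ignores the numbering of the objects, so we may number them in decreasing order of probability. Then $\mathbf E[g]/h$ is a lower bound even for $h$ cooperating players on their own, since they can probe only $ht$ objects in $t$ rounds.

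The bound $B$ is never more than a constant times (1). For $\alpha\ge1/2$ we have $\Gamma=O(1)$, and the two logarithmic denominators have the same order. For $\alpha<1/2$ we have $\Gamma=O(\log\log n)$, and $\Delta\ge\alpha\log\log n$ by concavity. For small $\alpha$ the bound can be much better than (1), because $1/\alpha$ no longer multiplies $\log n/\log\log n$.

Finally, if $\alpha\ge1/\sqrt{\log n}$ then $\Gamma/\alpha=O(1+\log n/\Delta)$. Together with Theorem 2 this gives the following.

**Corollary 5** *Let $m\ge n$. The worst search time of* ROYALTY($\lceil h/2\rceil$), *over all environments and equilibria, is within a factor $O(\log\log n)$ of that of the best price rule. The factor is $O(1)$ if $\alpha\ge1/\sqrt{\log n}$. For $m=n$ and constant $\alpha<1$, both times are $\Theta(\log n/\log\log n)$.*

We first derive Theorem 4 from a guarantee for SCOUT, and then prove that guarantee in a sequence of lemmas.

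**Proof of Theorem 4:** If a rational player switches to SCOUT, all $h$ rational players still buy $g$. By Lemma 6 below, its expected cost after the switch is $O(B)$. Its equilibrium cost cannot be higher.

Now let $N=\lceil h/2\rceil$, and let $\tau$ be the round in which the $N$th copy of $g$ is sold. The buyers of $g$ pay at most $N\tau/2$ in total, and rational players have no other income. At least $h-N+1\ge N$ rational players have $T_j\ge\tau$. Their total income is thus at most $\frac12\sum_{j\in H}T_j$, so their total cost is at least $\frac12\sum_{j\in H}T_j$. Taking expectations gives $\bar T=O(B)$. □

**Lemma 6** *Fix $g$ and $N\ge h/2$, and let player $j$ follow* SCOUT. *Let the other players behave in any way, provided that they choose their purchases in each round without seeing the coins of $j$ for that round, and that at least $h$ players, counting $j$, eventually buy $g$. Then the expected cost of $j$ is $O(g/h+\Gamma/\alpha+\log n/\Delta)$.*

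If $h<8$ the cost is at most $3g/2$, so assume $h\ge8$. Write $T=T_j$. For rounds $t\le T$ we use the following quantities, which count only the purchases of *other* players.

- $v_t$ is the number of purchases of $g$ in round $t$, and $k_t=v_1+\dots+v_t$.
- $f_t$ is the number of purchases of bad objects in round $t$. Since at least $h$ players buy $g$, we have $\sum f_t\le b$.
- Round $t$ is *selling* if $v_t\ge1$, and *idle* otherwise. The selling rounds are $t_1<\dots<t_p$.
- $a_t$ is $t$ minus the last selling round before $t$, or $t$ itself if there is none.
- $x_t=x_t(g)$, so that $x_{t+1}=(x_t+\eta v_t)/(1+\eta v_t+\eta f_t)$. We define $x_{T+1}$ by this formula too.

In round $t$, SCOUT probes $g$ with probability at least

$$q_t=\frac13\Big(u_t+\frac{k_{t-1}}n+x_t\Big),$$

where $u_t=1/M_t$ if $g\le M_t$, and $u_t=0$ otherwise.

Call round $t$ *early* if $k_t+1\le h/4$, and *late* otherwise. If $j$ buys in an early round $t$, then at least $\min\{h,N\}-h/4\ge h/4$ later copies pay its batch. So $j$ receives at least

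$$r_t=\frac{h\,a_t}{8(1+v_t)}.$$

For late rounds put $r_t=0$. Call an early round *lean* if $q_tr_t<3/2$, that is, if

$$\Big(u_t+\frac{k_{t-1}}n+x_t\Big)\,h\,a_t<36(1+v_t).\tag3$$

The next lemma says that all other early rounds pay for themselves.

**Lemma 7** *The expected cost of $j$ is at most $3/2$ times the expected number of late or lean rounds. For every $\lambda>0$, the expected number of rounds with $q_t\ge\lambda$ is at most $1/\lambda$.*

**Proof:** Condition on everything that precedes the probes of round $t$, and on the other players' purchases in that round. This determines whether $T\ge t$ and, if so, determines $q_t$ and $r_t$. The coins of $j$ for round $t$ are independent of the conditioning. So if $T\ge t$, then $T=t$ with conditional probability at least $q_t$. Summing over $t$ gives

$$\mathbf E\Big[\sum_{t\le T}q_t\Big]\le1,\qquad \mathbf E\Big[\sum_{t\le T}q_tr_t\Big]\le\mathbf E[r_T].$$

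The first inequality gives the second claim. The cost of $j$ is at most $\frac32T-r_T$, so its expectation is at most $\mathbf E\big[\sum_{t\le T}(\frac32-q_tr_t)\big]$. Only late and lean rounds contribute positive terms. □

We count lean rounds using $\ln x_t$ as a potential. For $t_1<t\le T$ we have $0<x_t\le1$, and we define the *gain*

$$G_t=\ln\frac{1+\eta v_t/x_t}{1+\eta v_t}.$$

The gain is nonnegative, and it is nondecreasing as a function of $v_t$.

**Lemma 8** $\ \sum_{t_1<t\le T}G_t\le\ln(2n)+\eta b=O(\log n)$.

**Proof:** Since $1+\eta v_t+\eta f_t\le(1+\eta v_t)e^{\eta f_t}$, we have

$$\ln x_{t+1}\ge\ln x_t+G_t-\eta f_t.$$

Since $\eta\ge1/n$, we have $x_{t_1+1}\ge\eta/(1+\eta n)\ge1/(2n)$. Sum over $t$, using $x_{T+1}\le1$ and $\sum f_t\le b$. □

A selling round can be lean only if its batch is large compared with $x_t$, and this forces a large gain.

**Lemma 9** *The expected number of lean selling rounds is $O(1/\alpha+\log n/\Delta)$.*

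**Proof:** We set aside three kinds of rounds.

- Round $t_1$.
- Rounds with $\eta f_t>1$. There are at most $\eta b=1+\log n/\Delta$ of them.
- Rounds with $\max\{x_t,x_{t+1}\}\ge1/3$. By Lemma 7 with $\lambda=1/9$, their expected number is at most $9+9+1$.

Consider any remaining lean selling round. It has $\eta v_t<1$, since otherwise $x_{t+1}\ge\eta v_t/(2+\eta v_t)\ge1/3$. By (3) it also has $hx_t<72v_t$. Therefore

$$e^{G_t}=1+\frac{\eta v_t(1-x_t)}{x_t(1+\eta v_t)}\ge1+\frac{\eta v_t}{3x_t}\ge1+\frac{\eta h}{216}.$$

Put $y=(h/b)\log n$, so that $\Delta=\log(2+y)$ and $\eta h\ge y/\log(2+y)$. If $y\ge1$, each remaining round has gain $\Omega(\Delta)$, and Lemma 8 allows $O(\log n/\Delta)$ of them. If $y<1$, each has gain $\Omega(y)$, and there are $O(\log n/y)=O(1/\alpha)$ of them. □

**Lemma 10** *The number of lean idle rounds is $O(g/h+\Gamma/\alpha)$.*

**Proof:** Before the first selling round we have $a_t=t$. If $t\ge72g/h$, then $g\le M_t\le ht/36$. In that case $u_tha_t\ge36$, and an idle round is not lean. So this period contributes at most $72g/h$ rounds.

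Now consider the idle rounds after $t_\ell$ and before $t_{\ell+1}$ (or up to $T$, if $\ell=p$). Let $d_\ell$ be the largest $a_t$ of a lean round among them, or 0 if none is lean. It suffices to bound $\sum_\ell d_\ell$. These rounds have $k_{t-1}\ge\ell$, so (3) gives

$$d_\ell<\frac{36}{\alpha\ell}.\tag4$$

In particular $d_\ell=0$ for $\ell\ge36/\alpha$, and $\sum d_\ell=O(\frac1\alpha\log\frac2\alpha)$. This proves the lemma when $\alpha\ge1/\log n$.

Suppose that $\alpha<1/\log n$. Then $\alpha<1/3$ and $1\le\Delta<2$, so $\eta n=\Theta(\log n)$. By (4), the indices $\ell\le\eta n$ and the index $\ell=p$ together contribute $O(\frac1\alpha\log\log n)$.

Let $\eta n<\ell<p$ and $d_\ell>0$. The weight $x_t$ does not increase in idle rounds, so (3) implies $x_{t_{\ell+1}}<36/(hd_\ell)$. By (4) we have $\eta hd_\ell/36<\eta n/\ell<1$. Using $v_{t_{\ell+1}}\ge1$, and $\ln(1+z)\ge z/2$ for $0\le z\le1$, we get

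$$G_{t_{\ell+1}}\ge\ln\Big(1+\frac{\eta hd_\ell}{36}\Big)-\ln(1+\eta)\ge\frac{\eta hd_\ell}{72}-\eta.$$

There are at most $n$ such indices. By Lemma 8 they contribute at most

$$\frac{72}{\eta h}\big(\ln(2n)+\eta b+\eta n\big)=O(1/\alpha).\qquad\square$$

**Proof of Lemma 6:** Every late round except the first has $k_{t-1}>h/4-1\ge h/8$, and hence $q_t\ge\alpha/24$. By Lemma 7, the expected number of late rounds is at most $1+24/\alpha$. Lemmas 9 and 10 bound the number of lean rounds, and Lemma 7 converts these counts into the stated cost. □

### 4.1 Slow players and other notions of equilibrium

Lemma 6 does not require the other players to be rational, to probe in every round, or to finish by round $m$. It was observed in [4] that individual cost cannot be kept small if one player may be made to search alone. With royalties it can, in expectation, because the later buyers reimburse that player.

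Likewise, Theorem 4 uses only that no player would gain by switching to SCOUT at the start. It therefore holds for correlated and coarse correlated equilibria. It also holds for $\varepsilon$-equilibria, with $O(\varepsilon)$ added to the bounds.

## 5 Other Markets

### 5.1 Search without prices

For $m=n$ and constant $\alpha$, the next theorem shows that the bound of Theorem 1 for markets without prices is tight for public adversaries, up to a factor $O(\sqrt{\log n})$.

**Theorem 11** *Without prices, and against a public adversary, every equilibrium has search time at most $1+4\sqrt{m(m+n+n\ln n)/h}$.*

**Proof:** Let a rational player $j$ deviate as follows. It posts what its equilibrium strategy would post if all its probes failed. In each round it probes either a uniformly random object or the purchase of a uniformly random player, each with probability $1/2$, in the manner of [3]. Let $T'_j$ be the round in which it now buys.

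Couple this run with the equilibrium run, using fresh coins for the new probes. The other players act identically in the two runs through round $\min\{T_j,T'_j\}$.

Let $W$ be the first round in which the fresh coins call for a uniformly random object and select $g$. Then $T'_j\le W$. The variable $W$ is geometric with parameter $1/(2m)$, and it is independent of the equilibrium run.

Let $\kappa_j$ be the number of other rational players $i$ with $T_i\le T_j$. If $T'_j>T_j$, each round after $T_j$ succeeds with probability at least $\frac12(1/m+\kappa_j/n)$. So, with expectations conditioned on $j\in H$,

$$\mathbf E[T_j]\le\mathbf E[T'_j]\le\mathbf E[\min\{T_j,W\}]+\mathbf E\Big[\frac2{1/m+\kappa_j/n}\Big].$$

For a fixed $T\le m$,

$$\mathbf E[T-\min\{T,W\}]=\sum_{t<T}\mathbf P[W\le t]\ge\sum_{t<T}\frac t{4m}\ge\frac{(T-1)^2}{8m}.$$

The $\ell$th rational player to finish has $\kappa_j\ge\ell-1$. Summing over the rational players and using convexity, we obtain

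$$\frac{h(\bar T-1)^2}{8m}\le2(m+n+n\ln n).\qquad\square$$

### 5.2 Many good objects

Lemma 6 uses the uniqueness of $g$ to guarantee a finder its later buyers. With several good objects, the adversary could steer those buyers to a different one, and we do not prove Theorem 4 in that generality. The difficulty disappears if quality becomes known after the search.

**Theorem 12** *Suppose that $\beta m$ objects are good, and that payments can be settled after the game with knowledge of which purchases were good. If* ROYALTY *is applied to the good objects as though they were a single object, then Theorem 4 holds with $1/\beta$ in place of $\mathbf E[g]$.*

**Proof:** Let the deviating player number the objects at random, and let $g$ be the smallest number of a good object. Then $\mathbf E[g]=(m+1)/(\beta m+1)\le1/\beta$. Condition on the numbering, and let $v_t$, $k_t$ and $x_t$ denote sums over the good objects. The recursion for $x_t$, the bound $\sum f_t\le b$ and the lower bounds $q_t$ and $r_t$ all remain valid. The proofs of Lemmas 6–10 and Theorem 4 now apply unchanged. □

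## 6 Conclusion and open problems

We have determined what anonymous prices can guarantee when selfish players search for one good object among Byzantine ones. For $m=n$ and constant $\alpha<1$, a single adversary can hold a market without prices to $\Omega(\sqrt n)$ rounds, and reputation premiums leave the slow equilibria in place. Royalties bring every equilibrium down to $O(\log n/\log\log n)$ rounds, which is the best guarantee possible.

Several questions remain. Is there a comparable rule for many good objects when quality is never revealed to the system? Can the factor $\Gamma$ be removed for small $\alpha$? What can be guaranteed if the adversary sees a purchase in time to join its batch? Finally, our rule is imposed by the system, and it would be interesting to know whether competing sellers would offer such royalties of their own accord.
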